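# A Short Proof of the Capability of Feedforward Neural Networks with Ω-Shaped Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Chen and Bastani states that three layer networks with a continuous Ω-shaped activation function approximate every continuous function on the unit cube. We derive it from one identity between integrals. The identity shows that the uniform closure of the networks is stable under multiplication by each input coordinate, so the closure contains all polynomials. The proof uses no measure theory, duality, Fourier transform or smooth mollifier, and it takes no derivative. We also extend the argument to other activation functions and make it explicit for the Hermite network.

## 1 Introduction

A three layer feedforward network sends affine functions of its input through a fixed activation function $f$ and forms a linear combination of the results. With $N$ hidden units and input $x=(x_1,\dots,x_n)$ in $I^n=[0,1]^n$, its output is

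$$
G(f,x)=\sum_{j=1}^{N}\alpha_j f(y_j^Tx+\theta_j),\qquad y_j\in\mathbb R^n,\quad \alpha_j,\theta_j\in\mathbb R .
$$

The basic question about $f$ is whether these sums, with $N$ unrestricted, approximate all continuous functions on $I^n$.

Cybenko [2] proves that they do when $f$ is continuous and sigmoidal, and Funahashi [3] treats the monotone case. Hornik [4] allows any bounded nonconstant continuous $f$. The proofs in [2] and [4] rest on the Hahn–Banach theorem, the Riesz representation theorem and Fourier transforms of measures. Leshno, Lin, Pinkus and Schocken [5] allow any continuous $f$ that is not a polynomial. They convolve $f$ with a smooth kernel and obtain the monomials from derivatives of all orders with respect to the weights. Their proof, also presented by Pinkus [6], is the simplest earlier one we know that covers the functions considered here. Mhaskar [7] and Park and Wojtowytsch [8] use the same differentiation for smooth or analytic $f$. Monico [9] gives a different elementary argument, which needs three hidden layers and an increasing $f$. A recent survey is [10].

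Chen and Bastani [1] apply Cybenko's method to the following class.

**Definition** A function $\omega:\mathbb R\to\mathbb R$ is *Ω-shaped* if there is an $\alpha\ge 0$ such that

1. $\omega(t)=1$ for $|t|\le\alpha$,
2. $|\omega(t)|<1$ for $|t|>\alpha$,
3. $\omega(t)\to0$ as $|t|\to\infty$.

A continuous function of this kind need not be differentiable or integrable, and its integral may be zero. Our proof covers all these cases at once, for every $\alpha\ge0$ and every $n$.

The theorem itself is not new, and we take three ideas from [5]: aiming at the polynomials, replacing an integral over thresholds by Riemann sums, and perturbing a weight to produce a factor $x_i$. Our contribution is to observe that integrating the threshold over a long interval makes this perturbation return $x_i$ times the *original* hidden unit. The step can therefore be repeated with no smoothness at all. We have not found this argument in the literature.

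Section 2 proves the main theorem. Section 3 compares the proof with that of [5] and gives extensions. Section 4 works out an example, and Section 5 concludes.

## 2 Capability of the Network

Let $C(I^n)$ be the space of continuous real functions on $I^n$ with the supremum norm $\|\cdot\|$. For continuous $f$, let $V(f)$ be the closure in $C(I^n)$ of the set of all $G(f,\cdot)$. Thus $V(f)$ is the closed linear span of the functions $f(u)$, where $u=u(x)=y^Tx+\theta$ is affine.

**Theorem 1** *Let $\omega$ be a continuous Ω-shaped function. Then the networks $G(\omega,\cdot)$ are dense in $C(I^n)$, that is, $V(\omega)=C(I^n)$.*

Beyond elementary facts about continuous functions and their integrals, we need one classical result. Its short proof is recalled in the Appendix.

**Weierstrass theorem** *The polynomials in $x_1,\dots,x_n$ are dense in $C(I^n)$.*

The next lemma supplies the polynomials.

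**Lemma 1** *Let $\omega$ be continuous, with $\omega(t)\to0$ as $t\to+\infty$. If $g\in V(\omega)$, then $x_ig\in V(\omega)$ for $i=1,\dots,n$.*

**Proof.** Multiplication by $x_i$ is linear and does not increase the norm, so it suffices to treat $g=\omega(u)$ with $u$ affine. For a positive integer $m$, put

$$
g_m(x)=m\int_0^m\Big[\omega(u+s)-\omega\Big(u+\frac{x_i}{m}+s\Big)\Big]\,ds. \tag{1}
$$

For fixed $s$, both arguments of $\omega$ are affine in $x$, so every Riemann sum of (1) is a network. The integrand is uniformly continuous on $I^n\times[0,m]$, so these sums converge uniformly in $x$. Hence $g_m\in V(\omega)$.

By additivity of the integral,

$$
\int_a^{a+m}\omega-\int_b^{b+m}\omega=\int_a^b\omega-\int_{a+m}^{b+m}\omega .
$$

Take $a=u$ and $b=u+x_i/m$, and parametrize the two intervals on the right by $t\in[0,1]$. This gives

$$
g_m(x)=x_i\int_0^1\Big[\omega\Big(u+\frac{tx_i}{m}\Big)-\omega\Big(u+m+\frac{tx_i}{m}\Big)\Big]\,dt. \tag{2}
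$$

Let $m\to\infty$, and note that $u$ is bounded on $I^n$. The first term in the bracket tends to $\omega(u)$ uniformly in $(x,t)$, because $\omega$ is uniformly continuous on bounded intervals. The second tends uniformly to $0$, because its argument is at least $m-\|u\|$. Thus $g_m\to x_i\,\omega(u)$ uniformly, and $x_i\,\omega(u)\in V(\omega)$. Q.E.D.

**Proof of Theorem 1.** The constant $1=\omega(0)$ is a network. By repeated use of Lemma 1, $V(\omega)$ contains every monomial, and hence every polynomial. Since $V(\omega)$ is closed, the Weierstrass theorem gives $V(\omega)=C(I^n)$. Q.E.D.

## 3 Discussion and Generalization

The closest earlier proof is that of [5, 6]. Even when it is specialized to Ω-shaped functions and carried out directly in $n$ variables, it has the following steps.

1. Construct a smooth kernel $\rho$ for which $\varphi=\omega*\rho$ is nonzero, and show that $\varphi$ is infinitely differentiable.
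2. Show by Riemann sums that $\varphi(u)\in V(\omega)$.
3. Show inductively, by uniform convergence of difference quotients, that all derivatives of $\varphi(y^Tx+\theta)$ with respect to $y$ lie in $V(\omega)$.
4. Show that for each $k$ there is a threshold $\theta_k$ with $\varphi^{(k)}(\theta_k)\ne0$, and evaluate the derivatives of order $k$ at $y=0$, $\theta=\theta_k$.
5. Apply the Weierstrass theorem.

Section 2 keeps the Riemann sums and the Weierstrass theorem. Steps 1 and 4 disappear, and step 3 becomes the single limit in (2).

The proof also uses little of the definition. It needs only that $\omega$ is continuous, is nonzero somewhere, and tends to $0$ at $+\infty$. If $\sigma$ is continuous with limits $0$ at $-\infty$ and $1$ at $+\infty$, then taking $\omega(t)=\sigma(-t)$ proves Cybenko's theorem.

The same identity yields the extensions in [1], none of which is needed for Theorem 1. There, a bounded function is called *generalized Ω-shaped* if the points where it attains its supremum form an interval $[a,b]$ with $a<b$. Such a function is bounded and nonconstant, so it is not a polynomial. The continuous ones are therefore covered by Theorem 2 below, which is due to [5]. Theorem 3 is stated in [1] and also follows from [4].

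**Theorem 2** *If $f$ is continuous and is not a polynomial, then $V(f)=C(I^n)$.*

**Theorem 3** *If $\omega$ is a Borel measurable generalized Ω-shaped function, then the networks $G(\omega,\cdot)$ are dense in $L^1(I^n)$.*

To prove them, we keep the interval of integration in (1) fixed. Write $\Delta_rf(t)=f(t+r)-f(t)$.

**Lemma 2** *Let $f$ be continuous and $r\ge0$. If $g\in V(\Delta_rf)$, then $x_ig\in V(f)$ for $i=1,\dots,n$.*

**Proof.** It suffices to treat $g=\Delta_rf(u)$. As in Lemma 1,

$$
m\int_0^r\Big[f\Big(u+\frac{x_i}{m}+s\Big)-f(u+s)\Big]ds
=x_i\int_0^1\Delta_rf\Big(u+\frac{tx_i}{m}\Big)dt .
$$

The left side lies in $V(f)$, and the right side tends uniformly to $x_ig$ as $m\to\infty$. Q.E.D.

**Proof of Theorem 2.** Let $P_k$ be the space of polynomials on $\mathbb R$ of degree less than $k$, with $P_0=\{0\}$. By the Weierstrass theorem, it suffices to prove that for every continuous $f\notin P_k$, the space $V(f)$ contains all monomials of degree $k$. We use induction on $k$. For $k=0$, some constant network $f(\theta)$ is nonzero.

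Assume the assertion for $k$, and let $f\notin P_{k+1}$. Suppose that $\Delta_rf\in P_k$ for all $r\in[0,1]$, and put $F(t)=\int_t^{t+1}f$. Then $F'=\Delta_1f\in P_k$, so $F\in P_{k+1}$. Moreover, $F-f=\int_0^1\Delta_rf\,dr$ is a pointwise limit of Riemann sums in $P_k$, and $P_k$ is closed under pointwise limits by Lagrange interpolation. Thus $F-f\in P_k$ and $f\in P_{k+1}$, a contradiction.

Hence $\Delta_rf\notin P_k$ for some $r\in[0,1]$. By induction, $V(\Delta_rf)$ contains the monomials of degree $k$. By Lemma 2, $V(f)$ contains those of degree $k+1$. Q.E.D.

**Proof of Theorem 3.** Put $f(t)=\int_0^{b-a}\omega(t+s)\,ds$. This function is bounded and continuous, and $f(a)>f(b)$. By Theorem 2, $V(f)=C(I^n)$, which is dense in $L^1(I^n)$. It remains to approximate each $f(u)$ in $L^1$ by networks with activation $\omega$.

If $u$ is constant, then $f(u)$ is such a network, since $\omega$ is nonzero somewhere. Otherwise, the image of Lebesgue measure on $I^n$ under $u$ has a bounded density with compact support. Continuity of translation in $L^1_{\mathrm{loc}}(\mathbb R)$ then shows that $s\mapsto\omega(u+s)$ is continuous from $[0,b-a]$ to $L^1(I^n)$. Its Riemann sums are networks, and they converge in $L^1$ to $f(u)$. Q.E.D.

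As in [1], each theorem extends to several output units by giving every output its own group of hidden units.

## 4 An Explicit Network

The Hermite network of [1], with unit knot spacing, has the activation function

$$
H(t)=\begin{cases}1-3t^2+2|t|^3,&|t|\le1,\\ 0,&|t|>1.\end{cases}
$$

For this function the construction in Lemma 1 has a simple error bound. Given an affine $u$, choose a positive integer $R$ with $u+R\ge1$ on $I^n$. The integrand in (1) vanishes for $s\ge R$, and the Riemann sum over $[0,R]$ with step $1/m$ is

$$
S_m(x)=\sum_{k=0}^{mR-1}\Big[H\Big(u+\frac km\Big)-H\Big(u+\frac{k+x_i}{m}\Big)\Big].
$$

This network has $2mR$ hidden units, and all its output weights are $\pm1$.

Since $H'$ has Lipschitz constant $6$, linear interpolation of $H$ on an interval of length $1/m$ has error at most $6/(8m^2)$. The $k$th bracket therefore differs by at most $3/(4m^2)$ from

$$
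x_i\Big[H\Big(u+\frac km\Big)-H\Big(u+\frac{k+1}{m}\Big)\Big].
$$

These expressions telescope to $x_i[H(u)-H(u+R)]=x_iH(u)$. Hence

$$
\|S_m-x_iH(u)\|\le\frac{3R}{4m}.
$$

For example, with $u=0$ and $R=1$, a network of $2m$ Hermite units reproduces the coordinate $x_i$ to within $3/(4m)$.

## 5 Conclusion

The approximation theorem for continuous Ω-shaped activation functions follows from the equality of (1) and (2). The first expression is a limit of networks, and the second tends to a hidden unit multiplied by a coordinate. Starting from the constant $1$, the networks therefore approximate every polynomial. With one further induction, the same identity handles every continuous nonpolynomial activation function without a smooth mollifier.

## Appendix

We recall Bernstein's proof [11] of the Weierstrass theorem, in $n$ variables. Let $g\in C(I^n)$ and $\varepsilon>0$. By uniform continuity, there is a $\delta>0$ such that

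$$
|g(z)-g(x)|\le\varepsilon+\frac{2\|g\|}{\delta^2}\,|z-x|^2\qquad(x,z\in I^n).
$$

For $x\in I^n$, let $Z=(K_1,\dots,K_n)/m$, where the $K_i$ are independent binomial variables with parameters $(m,x_i)$. The finite sum $B_m(x)=\mathbb E\,g(Z)$ is a polynomial in $x$, and

$$
\mathbb E|Z-x|^2=\sum_{i=1}^n\frac{x_i(1-x_i)}{m}\le\frac{n}{4m}.
$$

Hence $\|B_m-g\|\le\varepsilon+n\|g\|/(2m\delta^2)$, which is less than $2\varepsilon$ for large $m$. Q.E.D.
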